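# A Monkey Saddle Normal Form under Kojima's Sign Condition for Convex Constraints with Directionally Differentiable Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** For classical nonlinear programs with independent active gradients, Kojima's condition on the signs of Jacobian determinants characterizes strong stability. With an abstract convex constraint $x\in K$ it does not. We determine what it implies instead. It yields an index $k$ and a multiplicity $\mu$, and strong stability is the case $\mu=1$. Suppose also that the projector on $K$ is directionally differentiable at the stationary point. Then $k$, $\mu$ and the dimension classify the objective near a boundary solution up to a homeomorphism of the feasible set. The normal form is a slack variable plus either a definite quadratic form or a monkey saddle $\mathrm{Re}(y_1+iy_2)^{\mu+1}\pm y_3^2\pm\cdots\pm y_d^2$. If $\min\{k,d-k\}\ne2$, this holds for every closed convex $K$. We also prove that a real analytic function whose gradient is an open map is, at each critical point, topologically a definite form or a monkey saddle.

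**Keywords:** Nonlinear programming, strong stability, stationary index, Aubin property, open mapping, Milnor number

## 1. Introduction

Kojima [16] introduced strong stability for programs with finitely many smooth constraints. When the active gradients are independent, he characterized it by a *sign condition*: all limiting Jacobians of the stationarity equation have nonzero determinants of one sign. He also defined the stationary index, which serves as the Morse index of constrained optimization [12].

Matsumoto [19] studied these questions for

$$\mathbf{Pro}(f,h)\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in K,\quad h_i(x)=0\ \ (i=1,\dots,\ell),$$

where $K\subset\mathbb R^n$ is closed and convex and $f,h_i$ are $C^2$. To obtain an equivalence he assumed that the sign of the determinant spreads from the extreme points of Clarke's Jacobian to the whole of it. He also remarked, without proof, that the stationary index describes the local behavior of $f$ on the feasible set.

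Some additional assumption is needed. The sign condition gives the Aubin property of the solution map. That property implies local uniqueness for polyhedral sets [4] and for $C^2$-cone reducible sets [17], but not in general. Kummer gave an unconstrained $C^{1,1}$ counterexample (see [15]), and Ma and Sun [17] gave one with a semialgebraic convex set in $\mathbb R^3$. We therefore ask which singularities the sign condition permits.

Our answer is a short list. For $0<k<d$ and $\mu\ge1$ put

$$A_{k,\mu}(y)=\mathrm{Re}(y_1+iy_2)^{\mu+1}-\sum_{j=3}^{k+1}y_j^2+\sum_{j=k+2}^{d}y_j^2\qquad(y\in\mathbb R^d),$$

and put $A_{0,1}=|y|^2$, $A_{d,1}=-|y|^2$. Let $\bar x$ be a stationary solution on the relative boundary of $K$ that satisfies the sign condition, and let $d=\dim K-\ell-1$. Theorem 4.5 gives continuous coordinates $(y,t)\in\mathbb R^d\times[0,\infty)$ on the feasible set near $\bar x$ in which

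$$f=f(\bar x)+A_{k,\mu}(y)+t .$$

It requires either that the projector on $K$ be directionally differentiable at the stationary point, as it is for every semialgebraic $K$, or that $\min\{k,d-k\}\neq2$. We do not settle the remaining case. The integer $k$ is given by Matsumoto's formula, and $\mu$ counts the stationary solutions of almost every small linear perturbation.

The result rests on Theorem 3.5, which concerns unconstrained functions. It gives the normal form $A_{k,\mu}$ for real analytic functions with open gradient, in all dimensions and for all indices. It gives the same form for potentials of nonconstant quasiregular gradient maps when $\min\{k,d-k\}\ne2$.

The closest earlier results are homological. Guerra and Tione [9] used critical groups to prove that a quasiregular gradient map has constant Hessian index, and we reuse their argument. Ouyang and Milzarek [24] showed, for definable prox-regular functions, that an Euler characteristic decides whether metric regularity is strong. They use Moreau envelopes and a proximal homotopy, as we do. Homology does not determine the topological type of an isolated critical point, because the link may be knotted or have a nontrivial fundamental group; see King [13]. The $C^{1,1}$ Morse lemmas of [11] concern perturbations of a nondegenerate quadratic form. In the plane, the list of isolated critical points is known without any openness assumption [25].

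Our model is Milnor's theory of complex hypersurface singularities [22], which combines the index estimate of Andreotti and Frankel [1] with the $h$-cobordism theorem. Real parts of such singularities have open gradients, and we claim nothing new about them. Our main observation is that openness of the gradient can replace the complex structure (Lemmas 3.3 and 3.4).

In section 2,

- we state our conditions and the theorems that we quote, and
- we prepare tools for comparing functions near an isolated critical point.

In section 3,

- we prove Lefschetz-type estimates and the normal form for functions with open gradient.

In section 4,

- we define the index and multiplicity of a stationary solution, and
- we derive the normal form for $\mathbf{Pro}(f,h)$ and show that every entry of the list occurs.

## 2. Preliminaries

We use the following notation.

- $B_r$: the closed ball of radius $r$ about $0$.
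- $D^j$, $S^{j-1}$: the unit disc and the unit sphere of $\mathbb R^j$.
- $\sigma(x)$: the normal cone of $K$ at $x$.
- $\rho^+(z)=z^+$: the projection of $z$ on $K$.
- $M=\{x\in K:h(x)=0\}$: the feasible set.
- $T^\circ$, $N_T$: the polar and the normal cone map of a convex cone $T$.
- $\mathrm{nega}(A)$: the number of negative eigenvalues of $A$.

Homology has integer coefficients. "Definable" refers to an o-minimal structure [5]. Semialgebraic sets and real analytic germs are definable.

**Definition 2.1** Put

$$\mathcal S(p,c)=\{x\in K: h(x)=c,\ p\in\nabla f(x)+\operatorname{range}Dh(x)^T+\sigma(x)\},\qquad \mathcal S(p)=\mathcal S(p,0),$$

$$\psi(z,\lambda)=\big(\nabla f(z^+)+Dh(z^+)^T\lambda+z-z^+,\ h(z^+)\big).$$

Then $x\in\mathcal S(p,c)$ if and only if $x=z^+$ for a solution of $\psi(z,\lambda)=(p,c)$. We fix a zero $(\bar z,\bar\lambda)$ of $\psi$, called a *stationary point*, and the *stationary solution* $\bar x=\bar z^+$. The solution is *strongly stable* if, in some ball about $\bar x$, every $C^2$-small perturbation of $(f,h)$ has exactly one stationary solution, and this solution tends to $\bar x$ as the perturbation tends to zero.

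**Condition 2.2** (sign condition) All limits of Jacobians $D\psi(z,\lambda)$ as $(z,\lambda)\to(\bar z,\bar\lambda)$ have nonzero determinants of one sign.

This is weaker than the nonsingularity of Clarke's Jacobian used in [19]. We shall see that it implies the next condition, which suffices for most of our results.

**Condition 2.3**

(i) $Dh(\bar x)^T\lambda\in\sigma(\bar x)$ implies $\lambda=0$ (the Mangasarian–Fromovitz condition).

(ii) There are a neighborhood $O$ of $\bar x$ and a constant $\kappa$ such that, for all small $p,p'$, the set $\mathcal S(p)\cap O$ is finite and each of its points lies within $\kappa|p-p'|$ of $\mathcal S(p')$.

The estimate in (ii) is the *Aubin property*. A map is *linearly open* if its inverse has the Aubin property, and *discrete* if its fibers are discrete. Its *branch points* are the points at which it is not a local homeomorphism.

**Definition 2.4** Two function germs are *equivalent* if a homeomorphism germ of their domains carries one to the other. The *critical groups* of $g$ at $a$ are
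$$C_j(g,a)=H_j\big(\{g\le g(a)\},\{g\le g(a)\}\setminus\{a\}\big).$$
They are invariant under equivalence. A point is *regular* for a $C^1$ function $g$ if $\nabla g$ has a nonsingular derivative there. The *index* of such a point is $\mathrm{nega}(D^2g)$.

**Fact 2.5** ([29], [27]) *Let $G$ be a continuous, open and discrete map from a domain of $\mathbb R^d$ to $\mathbb R^d$. The points that are not branch points form a connected open set. The local degree of $G$ is nonzero and has constant sign, and it is $\pm1$ exactly on that set.*

**Fact 2.6** *For a Lipschitz map $G$ from a neighborhood of $a\in\mathbb R^d$ to $\mathbb R^d$, the following are equivalent.*

(i) *All limiting Jacobians at $a$ have nonzero determinants of one sign.*

(ii) *Almost everywhere near $a$, $\det DG$ has one sign and is bounded away from $0$.*

(iii) *Near $a$, $G$ is discrete and linearly open.*

Here (ii)⇒(iii) follows from Reshetnyak's theorem and the theory of maps of bounded length distortion [27], [18]. The implication (iii)⇒(i) follows from Fact 2.5, because linear openness bounds $DG^{-1}$. We call such a map *coherent* at $a$. By (ii), coherence survives the addition of a map whose local Lipschitz constant at $a$ is zero. Jacobians are weakly continuous, so every locally uniform limit of $(G(a+sy)-G(a))/s$, $s\downarrow0$, is coherent everywhere.

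**Fact 2.7** ([10]) *A continuous map into $\mathbb R^d$ of class $W^{1,\beta}_{\rm loc}$, $\beta>d$, on a domain of $\mathbb R^d$ is differentiable almost everywhere and sends null sets to null sets. For almost every $b$, it has a nonsingular derivative at every preimage of $b$.*

**Fact 2.8**

(a) ([2], [6, §11.9]; see also [8]) *A smooth manifold of dimension at least $5$ with compact boundary and finitely generated homology, which has one end and is simply connected at infinity, has a neighborhood of its end homeomorphic to $\Sigma\times(0,1]$. Here $\Sigma$ is a closed simply connected manifold.*

(b) ([14], [6]) *A compact simply connected topological $h$-cobordism of dimension at least $5$ is homeomorphic to a product.*

(c) ([20], [3]; with [23] for $m=3$ and [26] for $m=4$) *Let $U$ be a continuum in the interior of a smooth $m$-manifold that contracts in each of its neighborhoods. If $m\ge3$, assume also that each neighborhood $O$ of $U$ contains a neighborhood $O'$ such that loops in $O'\setminus U$ contract in $O\setminus U$. Then $U$ has arbitrarily small locally flat ball neighborhoods $D$ with $D\setminus U\cong S^{m-1}\times(0,1]$.*

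(d) (The annulus theorem [14], [6]) *Two unions of the same finite number of disjoint locally flat $m$-balls in $S^m$ differ by a homeomorphism of $S^m$.*

(e) *Two smooth codimension-zero submanifolds of $S^m$, each a ball with $\mu$ handles of index $1$, differ by a diffeomorphism of $S^m$ if $m\ge4$, by general position. The same holds for $m=3$ if both complements are handlebodies* [30].

**Lemma 2.9** *Let $X\subset\mathbb R^d$ be a closed set containing $0$. Let $V$ be a locally Lipschitz vector field on a punctured neighborhood of $0$ whose flow preserves $X$. Let $g_0,g_1$ be continuous on $X$ near $0$, zero at $0$, and strictly increasing along the trajectories in $X\setminus\{0\}$. Then $g_0$ and $g_1$ are equivalent at $0$.*

*Proof.* Work in a small closed ball. On a compact annulus $V$ is bounded, and by compactness each trajectory segment of a fixed short duration raises both functions by a definite amount. Hence

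$$\text{crossing a given annulus changes $g_0$ and $g_1$ by at least a positive constant.}\tag{2.1}$$

For the same reason, a maximal half trajectory that stays in the ball tends to $0$.

From a point $y\neq0$ near $0$, follow the trajectory in the direction that moves $g_1$ towards the value $g_0(y)$. By (2.1) it stays near $0$ until this value is reached. Suppose that the value is never reached and that the direction is forward. Then the trajectory tends to $0$, so $g_1(y)<g_0(y)<0=\lim g_1$, a contradiction. The backward case is symmetric.

So there is a unique point $\Theta(y)$ on the trajectory with $g_1(\Theta(y))=g_0(y)$. Put $\Theta(0)=0$. The map $\Theta$ is continuous off $0$ by strict monotonicity, and at $0$ by (2.1). Exchanging $g_0$ and $g_1$ gives its inverse. □

**Lemma 2.10** (i) *A $C^1$ function can be made equal to its quadratic Taylor polynomial near a regular critical point, by a $C^1$-small change with small support that creates no critical points.*

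(ii) *Let $u\in W^{2,\beta}_{\rm loc}$, $\beta>d$, on an open set of $\mathbb R^d$. Let $P$ be a compact subset, $O$ a neighborhood of the critical set of $u$ in $P$, and $\mathcal N$ a null set. There is a $C^1$ function $\tilde u$, arbitrarily $C^1$-close to $u$ and equal to $u$ outside $O$, with finitely many critical points in $P$. Each of them is a regular point $a\in O\setminus\mathcal N$ of $u$, and near $a$ the function $\tilde u$ is quadratic with Hessian $D^2u(a)$.*

*Proof.* (i) Let $Q$ be the Taylor polynomial of the function $u$ at the point $a$, and let $\chi$ be a cutoff equal to $1$ near $0$. The gradient of $u+\chi((y-a)/r)(Q-u)$ is $D^2u(a)(y-a)+o(|y-a|)$ on the support of the change, uniformly as $r\to0$.

(ii) Take a cutoff $\chi$ supported in $O$ and equal to $1$ near the critical set in $P$. For small $b$, the critical points of $u-\chi\langle b,\cdot\rangle$ in $P$ lie where $\chi\equiv1$ and solve $\nabla u=b$. By Fact 2.7, for almost every $b$ they are regular and lie outside $\mathcal N$. They are then isolated, hence finite in number. Apply (i). □

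We next recall the neighborhoods of Gromoll and Meyer [7]. Let $g$ be $C^1$ with an isolated critical point at $0$ and $g(0)=0$. Put $Z=g^{-1}(0)\setminus\{0\}$, and choose a smooth field $V$ off $0$ with $\langle V,\nabla g\rangle>0$. Away from $0$ the level sets are $C^1$ manifolds, so they admit smooth structures.

**Definition 2.11** Let $Z_1\subset Z$ be such that $Z_1\cup\{0\}$ is a small compact neighborhood of $0$ in $g^{-1}(0)$, bounded by a bicollared closed manifold $\Sigma$. For small $\varepsilon>0$, the *box* $W$ consists of $0$ and of the trajectory segments in $\{|g|\le\varepsilon\}$ that meet $Z_1$ or tend to $0$. Put $Y_\pm=W\cap\{g=\pm\varepsilon\}$. Let $U_\pm\subset Y_\pm$ be the compact sets of points whose segments tend to $0$. The box is *conical* if $Z_1\cong\Sigma\times(0,1]$.

By (2.1), boxes are arbitrarily small compact manifold neighborhoods of $0$. The flow identifies $Y_\pm\setminus U_\pm$ with $Z_1$, and $\partial Y_\pm$ with $\Sigma$. It gives level-preserving homeomorphisms

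$$W\cap\{g\le0\}\cong \frac{Y_-\times[-\varepsilon,0]}{U_-\times\{0\}},\qquad W\cap\{g\ge0\}\cong \frac{Y_+\times[0,\varepsilon]}{U_+\times\{0\}}.\tag{2.2}$$

At a local extremum one of these halves is a single point.

It follows that $W$ deformation retracts onto $Z_1\cup\{0\}$ and that $C_*(g,0)\cong H_*(W,Y_-)$. If $U_-\neq\emptyset$, excision in (2.2) also identifies $H^{j+1}(W,Y_-)$ with the reduced Čech cohomology of $U_-$ in degree $j$. Every compact neighborhood of $U_-$ in the interior of $Y_-$ with bicollared boundary determines a smaller box.

**Lemma 2.12** *Let $\hat g$ be $C^1$ and equal to $g$ outside a compact subset of $\operatorname{int}W$, with $|\hat g|<\varepsilon$ on $\operatorname{int}W$. Suppose that it has exactly $N$ critical points in $W$, all regular of index $j$. Then $W$ arises from $Y_-\times[0,1]$ by attaching $N$ disjoint $j$-handles, and $Y_+$ arises from $Y_-$ by the corresponding surgeries, relative to $\Sigma$. In particular, $C_*(g,0)$ is $\mathbb Z^N$, concentrated in degree $j$.*

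*Proof.* By Lemma 2.10(i) we may assume that $\hat g$ is quadratic near its critical points. Change $V$ inside $W$ to a smooth gradient-like field for $\hat g$. The classical argument [21, §§3–4] applies, since the flow is a product near the side $\Sigma\times[-\varepsilon,\varepsilon]$. □

The next lemma is in the spirit of [13].

**Lemma 2.13** *If $g$ has a conical box, then its equivalence class depends only on the homeomorphism type of the triple $(Y_-\cup_\Sigma Y_+;\,Y_-,Y_+)$.*

*Proof.* Attach external collars, $\hat Y_\pm=Y_\pm\cup\Sigma\times[1,2]$. For $0<|s|\le\varepsilon$ put $a=|s|/(2\varepsilon)$. Define a homeomorphism $j_s:\hat Y_\pm\to Y_\pm$ as follows. It is the identity on $U_\pm\cup\Sigma\times(0,a/2]$. In the collar coordinate it maps $[a/2,1]$ linearly onto $[a/2,a]$, and $[1,2]$ linearly onto $[a,1]$.

Send $(y,s)$ to the point at level $s$ on the trajectory of $j_s(y)$. By (2.2) this map extends continuously to $s=0$. There it sends $Y_\pm$ to $0$, and it sends $\Sigma\times(1,2]$ onto $Z_1$ by translation. By compactness we obtain a homeomorphism onto $W$ from the union of

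$$\frac{\hat Y_-\times[-\varepsilon,0]}{Y_-\times\{0\}}\qquad\text{and}\qquad \frac{\hat Y_+\times[0,\varepsilon]}{Y_+\times\{0\}}$$

along their common zero level. It carries $s$ to $g$. The germ of $s$ on this union depends only on the triple. □

## 3. Topological Type of Functions with Open Gradient

**Definition 3.1** A function $g$ on a domain of $\mathbb R^d$ is *admissible* if $g\in W^{2,\beta}_{\rm loc}$ for some $\beta>d$, the map $\nabla g$ is open and discrete, and almost every point is regular.

Three classes of functions are admissible.

- $C^{1,1}$ functions with coherent gradient, by Fact 2.6.
- Potentials of nonconstant quasiregular gradient maps [27], [10].
- Definable $C^2$ functions with open gradient. Open definable maps have finite fibers by a theorem of Dinh and Pham (see [24, Theorem 2.3]). The definable set $\{\det D^2g=0\}$ has empty interior by Sard's theorem, so it is null.

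Throughout this section $g$ is admissible, $g(0)=0$ and $\nabla g(0)=0$. The *multiplicity* $\mu\geq1$ is the absolute value of the local degree of $\nabla g$ at $0$.

**Proposition 3.2** *All regular points of $g$ have the same index $k$. A change of $g$ inside any box produces a function as in Lemma 2.12 with exactly $\mu$ critical points, all of index $k$. Hence $C_*(g,0)$ is $\mathbb Z^\mu$, concentrated in degree $k$.*

*Proof.* For the first claim we follow [9]. Let $a$ be a point that is not a branch point of $\nabla g$, and let $g_a$ be $g$ minus its affine approximation at $a$. Take a box for $g_a$ on which $\nabla g$ is injective, and a cutoff $\chi$ inside it that equals $1$ near $a$.

If $a'$ is regular and close to $a$, then $a'$ is the only critical point of $g_a-\chi\langle\nabla g(a')-\nabla g(a),\cdot\rangle$ in the box. By Lemma 2.12, $C_*(g_a,a)$ determines the index of $a'$. Regular points are dense, and by Fact 2.5 they lie in the connected set of non-branch points. So the index is constant.

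For almost every small $b$, the solutions of $\nabla g=b$ near $0$ are regular. By Fact 2.5 there are exactly $\mu$ of them. With a cutoff $\chi$ at $0$, the function $g-\chi\langle b,\cdot\rangle$ proves the second claim. □

Put $q=d-k$. Replacing $g$ by $-g$ exchanges $k$ and $q$. The next lemma gives control of fundamental groups, which homology does not provide. It needs no conical structure.

**Lemma 3.3** *Let $0<k<d$. For each small $r>0$ there is $\delta>0$ with the following property. Let $\alpha:D^j\to B_\delta\setminus\{0\}$ be continuous, with $\alpha(\partial D^j)\subset Z$. Assume that $j<q$, and that either $j<k$ or $g\circ\alpha\le0$. Then $\alpha|\partial D^j$ extends to a map $D^j\to Z\cap B_r$.*

*Proof.* *Step 1: a convex weight.* Let $m$ be the minimum of $|\nabla g|$ on the outer shell $\{r/2\le|y|\le r\}$, and put $\epsilon=m/20$. Choose $\delta<r/2$ so that $|g(y)|<\epsilon|y|/4$ on $B_\delta\setminus\{0\}$.

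Given $\alpha$, choose $a>0$ with $|\alpha|>3a$. Let $\omega$ be a smooth convex function that vanishes on $[0,a]$ and equals $s-3a/2$ for $s\ge2a$. For small $\eta>0$ put

$$w(y)=\epsilon\,\omega(|y|)+\eta(1+|y|^2),\qquad u=g/w,\qquad P=\{a/2\le|y|\le r,\ |u|\le1\}.$$

Then $D^2w$ is positive definite. On $B_r$ we have $w\le2\epsilon r$ and $|\nabla w|\le2\epsilon$. On the image of $\alpha$ we have $|u|<1/2$.

The gradient of $u$ is $(\nabla g-u\nabla w)/w$. On the part of $P$ in the outer shell this gives $|\nabla u|\ge9/r$. On the part of $P$ in the inner shell $\{a/2\le|y|\le a\}$ it gives $|\nabla u|\ge9/a$, once $\eta$ is small. So the critical set of $u$ in $P$ is compact and misses both shells. It also misses $Z$.

*Step 2: index bounds.* At regular points of $g$,

$$wD^2u=D^2g-uD^2w-\nabla u\nabla w^T-\nabla w\nabla u^T .$$

Near the critical set in $P$, the last two terms are small and $|u|$ is bounded away from $0$. So there $D^2u$ has at least $q$ positive eigenvalues where $u<0$, and at least $k$ negative eigenvalues where $u>0$.

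Apply Lemma 2.10(ii) with $O$ away from $Z$ and from the shells. The resulting function $\tilde u$ has the same sign as $g$. Its critical points in $P$ have index at most $k$ where $g<0$, and coindex at most $q$ where $g>0$.

*Step 3: retraction onto $Z$.* Choose a smooth field $V$ that equals $\nabla\tilde u$ near these critical points and elsewhere on $P$ makes an angle less than $60^\circ$ with $\nabla\tilde u$. Starting in
$$\Omega=\{a<|y|<r/2,\ |\tilde u|<2/3\},$$
follow $V$ where $g<0$ and $-V$ where $g>0$. Along this motion $|\tilde u|$ decreases. Crossing a shell would change $\tilde u$ by at least $9/4$, so no shell is crossed. Each trajectory therefore reaches $Z$ in finite time or tends to a critical point.

The starting points of the first kind form an open set $G\supset Z\cap\Omega$. Since $V$ is transverse to $Z$, the end point defines a continuous map $R:G\to Z\cap B_r$ that fixes $Z\cap\Omega$. The set $\Omega\setminus G$ lies in stable manifolds of critical points. These have dimension at most $k$ in $\{g<0\}$ and at most $q$ in $\{g>0\}$.

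Since $j+k<d$, a generic smooth approximation $\alpha'$ of $\alpha$ misses the part of $\Omega\setminus G$ in $\{g<0\}$. If $j<k$, it misses the part in $\{g>0\}$ for the same reason. If $g\circ\alpha\le0$, it misses that part because the part is closed in $\Omega$ and disjoint from the image of $\alpha$.

The boundary maps of $\alpha$ and $\alpha'$ are homotopic in $G$. So $\alpha|\partial D^j$ extends to a map into $G$. Compose this extension with $R$. □

Under either of the following assumptions we obtain handle decompositions on a sphere.

**(D)** $g$ is definable and $C^2$ near $0$.

**(L)** $\nabla g$ is Lipschitz near $0$, and it is coherent and directionally differentiable at $0$.

**Lemma 3.4** *Let $0<k<d$, and assume (D) or (L). Then $g$ is equivalent to $|y|^2u(y/|y|)$ for a smooth Morse function $u$ on $S^{d-1}$ that has no critical point in $\{u=0\}$. The critical points of $u$ have index at most $k-1$ where $u<0$, and coindex at most $q-1$ where $u>0$.*

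*Proof.* If $u$ has no critical point in $\{u=0\}$, then a $C^1$-small change of $u$ preserves the class of $|y|^2u(y/|y|)$, by Lemma 2.9. We prove the bound where $u<0$. The other bound follows by passing to $-g$.

*Case (L).* The limit $g_0(y)=\lim_{s\downarrow0}g(sy)/s^2$ is homogeneous of degree two and has a coherent gradient. Discreteness and homogeneity give $|\nabla g_0|\ge c|y|$ with $c>0$. Also $\nabla g-\nabla g_0=o(|y|)$. By Lemma 2.9 with $V=\nabla g_0$, the germs $g$ and $g_0$ are equivalent. So $g_0$ has index $k$ by Proposition 3.2.

Put $u=g_0|S^{d-1}$. Almost every $\theta\in S^{d-1}$ is regular for $g_0$, and in the splitting $\mathbb R\theta\oplus\theta^\perp$,

$$D^2g_0(\theta)=\begin{pmatrix}2u&\nabla u^T\\ \nabla u&2uI+\operatorname{Hess}u\end{pmatrix}.$$

Near the negative critical points of $u$, the number $2u$ is negative and bounded away from $0$, and $\nabla u$ is small. Hence, for some $\eta>0$, the form $\operatorname{Hess}u$ cannot be at most $\eta I$ on a $k$-dimensional subspace there. Otherwise $D^2g_0$ would have $k+1$ negative eigenvalues.

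Apply Lemma 2.10(ii) in a stereographic chart that contains the critical set. The Hessian in the chart differs from $\operatorname{Hess}u$ by $O(|\nabla u|)$, so the index bound follows. Finally, smooth the function away from its critical points.

*Case (D).* Let $\Gamma$ be the set of small $y\ne0$ at which $\nabla g(y)=\nu\,y/|y|$ for some number $\nu$. Necessarily $\nu\neq0$. Along a curve in $\Gamma$ parametrized by $r=|y|$ we have $dg/dr=\nu$. Curve selection therefore gives $\nu g>0$ on $\Gamma$ near $0$.

Consequently there is a $C^1$ field $V$ off $0$ with

$$\langle V,\nabla g\rangle=2g,\qquad\langle V,y\rangle>0,\qquad \langle V,y\rangle=|y|^2\ \text{ on }Z.$$

To construct it, solve both equations off $\Gamma$, take $2g\nabla g/|\nabla g|^2$ near $\Gamma$, and use a partition of unity. Backward trajectories tend to $0$. They take infinite time, because $g$ decays exponentially along them and so does $|y|$ on $Z$.

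Fix a small $r$. For $s\le0$, send $e^s\theta$ to the point reached from $r\theta$ at time $s$. This is a homeomorphism $B_1\to B_r$, with continuity at $0$ given by Dini's theorem. It turns $g$ into $|y|^2u(y/|y|)$, where $u(\theta)=g(r\theta)$.

It remains to estimate the indices. On each sphere $g$ has finitely many critical values. For small $r$, the negative ones form finitely many disjoint graphs of definable $C^2$ functions $m_i(r)$. Each derivative $m_i'=\nu$ is negative and tends to $0$ as $r\downarrow0$. By the monotonicity theorem, $m_i''<0$ for small $r$.

Decompose $\Gamma$ into $C^1$ cells. For all but finitely many $r$, each point of $\Gamma$ of norm $r$ lies on a $C^1$ curve $y(\cdot)$ in $\Gamma$ parametrized by the norm. Take such an $r$ and such a point $r\theta$ with $g<0$. Let $\Pi$ be the orthogonal projector on $\theta^\perp$, and put $B=D^2g-(\nu/r)\Pi$. Then $B|\theta^\perp$ is the Hessian of $g$ on the sphere. Differentiating $\nabla g=\nu y/|y|$ along the curve gives

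$$B\dot y=m_i''\,\theta,\qquad\langle\dot y,\theta\rangle=1 .$$

Suppose that $B\le0$ on a $k$-dimensional subspace $F\subset\theta^\perp$. For $v\in F$ and $\xi=v+s\dot y\neq0$,

$$\langle D^2g\,\xi,\xi\rangle=\langle Bv,v\rangle+s^2m_i''+(\nu/r)|\Pi\xi|^2<0 .$$

So $D^2g$ has $k+1$ negative eigenvalues. This is impossible, since $D^2g$ is continuous and regular points are dense. Thus the index plus the nullity of the critical point is at most $k-1$. Any sufficiently $C^2$-close Morse approximation of $u$ has the required property. □

**Theorem 3.5** *Let $g$ be admissible, with $g(0)=0$ and $\nabla g(0)=0$, and let it have index $k$ and multiplicity $\mu$. Assume (D), or (L), or $\min\{k,d-k\}\ne2$. Then $\mu=1$ if $k\in\{0,d\}$, and $g$ is equivalent at $0$ to $A_{k,\mu}$.*

*Proof.* Since $-A_{k,\mu}$ is equivalent to $A_{q,\mu}$, we may assume $k\le q$. The polynomial $A_{k,\mu}$ is admissible, satisfies (D), and has invariants $(k,\mu)$. So it suffices to show that $(d,k,\mu)$ determines the equivalence class of $g$.

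*Case $k=0$.* Here $D^2g$ is positive definite almost everywhere. So $g$ is convex near $0$ and has a strict minimum there. Lemma 2.9 with $V(y)=y$ makes $g$ equivalent to $|y|^2$. The critical groups then give $\mu=1$.

*Case $k=1$.* By Proposition 3.2 and the remarks after (2.2), $U_-$ has $\mu+1$ components $U^i$. Take a box in which $Y_-$ consists of disjoint connected neighborhoods $Y^i$ of them. These can be chosen arbitrarily small.

The box $W$ is connected, so its $\mu$ handles of index $1$ join the $\mu+1$ sets $Y^i$ in the pattern of a tree. Hence each $Y^i$ is a retract of $W$. The flow moves a small neighborhood of $U^i$ into a ball about $0$ inside $W$. That neighborhood therefore contracts in $W$, and so it contracts in $Y^i$.

Suppose $d-1\ge3$. A loop in $Y^i\setminus U^i$ close to $U^i$ corresponds to a loop in $Z$ close to $0$. Given $r$, take $\delta$ from Lemma 3.3 and a box of the above kind inside $B_\delta$. If the loop is close enough to $0$, we can push it down to the bottom of that box and contract it there. This gives a disc in $B_\delta\setminus\{0\}$ on which $g\le0$. Since $2<q$, Lemma 3.3 contracts the loop in $Z\cap B_r$.

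Thus Fact 2.8(c) applies to each $U^i$, in every dimension. We obtain a conical box in which $Y_-$ is a union of $\mu+1$ balls. By Lemma 2.12, $Y_-\cup_\Sigma Y_+$ is a connected sum of the doubles of these balls, so it is a sphere. Fact 2.8(d) determines the triple, and Lemma 2.13 determines $g$.

*Case $k=2$.* Now (D) or (L) holds. Take $u$ from Lemma 3.4. The manifold $\{u\le0\}$ has only handles of index $0$ and $1$. Its reduced homology in degree $j-1$ is $C_j(g,0)$. So it is connected, and it is a ball with $\mu$ handles of index $1$. If $d=4$, then $q=2$, and $\{u\ge0\}$ is also a handlebody.

Let $u'$ be obtained in the same way from $A_{2,\mu}$. By Fact 2.8(e), after a diffeomorphism of the sphere $u$ and $u'$ have the same sign everywhere. Both have nonzero derivative on their common zero set. So $u/u'$ extends to a positive continuous function. The homeomorphism $y\mapsto\sqrt{(u/u')(y/|y|)}\;y$ identifies the two homogeneous functions.

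*Case $k\ge3$.* Here $q\ge3$ and $\dim Z\ge5$. By Lemma 3.3 with $j=1$ and $j=2$, the manifold $Z_1$ has one end and is simply connected at that end.

The compact manifold $W$ deformation retracts onto the one-point compactification $Z_1\cup\{0\}$. So the compactly supported cohomology of $Z_1$ is finitely generated. By Poincaré–Lefschetz duality, so is its homology. Fact 2.8(a) now provides a conical box with $\Sigma$ simply connected. We use this box from here on. It is contractible, because it deformation retracts onto the cone over $\Sigma$.

By Lemma 2.12, $W$ arises from $Y_-\times[0,1]$ by attaching $\mu$ handles of index $k\ge3$. Hence $Y_-$ is simply connected. Its reduced homology is $\mathbb Z^\mu$ in degree $k-1$, with the attaching spheres as a basis. Join framed tubular neighborhoods of these spheres by $\mu-1$ thickened arcs. This gives a boundary connected sum

$$N=\natural_\mu\,(S^{k-1}\times D^q)\subset\operatorname{int}Y_-,$$

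and the inclusion is a homotopy equivalence.

Put $X=Y_-\setminus\operatorname{int}N$. It is simply connected, because $N$ has a spine of codimension $q\ge3$. Its boundary components $\partial N$ and $\Sigma$ are simply connected. Excision gives $H_*(X,\partial N)=0$, and duality gives $H_*(X,\Sigma)=0$. By Fact 2.8(b), $X$ is a product.

The surgeries that turn $Y_-$ into $Y_+$ take place inside $N$. They turn it into $N'=\natural_\mu(D^k\times S^{q-1})$. Absorbing the collar $X$, we get

$$(Y_-\cup_\Sigma Y_+;\,Y_-,Y_+)\cong(N\cup N';\,N,N').$$

The right side is the $\mu$-fold connected sum of the standard splitting $S^{d-1}=S^{k-1}\times D^q\cup D^k\times S^{q-1}$. This splitting admits a reflection, so orientations do not affect the sum. The triple therefore depends only on $(d,k,\mu)$, and Lemma 2.13 completes the proof. □

**Corollary 3.6** *Let $g$ be real analytic near $0\in\mathbb R^d$, with $g(0)=0$ and $\nabla g(0)=0$. If $\nabla g$ is an open map, then $g$ is equivalent to exactly one of the germs $A_{k,\mu}$.*

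*Proof.* Condition (D) holds, and the critical groups distinguish the germs $A_{k,\mu}$. □

**Remark 3.7** For $k\geq1$, the set $\{A_{k,\mu}<0\}$ has the homotopy type of a bouquet of $\mu$ spheres $S^{k-1}$. For the real part of a holomorphic germ on $\mathbb C^k$ with an isolated critical point, $\mu$ is the Milnor number. So Corollary 3.6 is a real extension of Milnor's bouquet theorem [22].

## 4. Normal Form of Stationary Solutions under the Sign Condition

We normalize $f(\bar x)=0$. For a small closed ball $B$ about $\bar x$ and a small $\tau>0$, put

$$E_c(u)=\min\Big\{f(x)+\frac{|x-u|^2}{2\tau}:\ x\in K\cap B,\ h(x)=c\Big\},\qquad E=E_0 .$$

The next lemma is a parametric form of a standard property of prox-regular functions [28, Proposition 13.37].

**Lemma 4.1** *Assume Condition 2.3(i). For $u$ near $\bar x$ and small $c$, the minimizer $P_{\tau,c}(u)$ is unique. The function $E_c$ is $C^{1,1}$ and tends to $E$ in $C^1$ as $c\to0$. For $(p,x)$ near $(0,\bar x)$,*

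$$x\in\mathcal S(p,c)\iff\nabla E_c(x+\tau p)=p.\tag{4.1}$$

*If a branch $x(\cdot)$ of $\mathcal S(\cdot,c)$ is differentiable at such a point and $x+\tau p$ is regular for $E_c$, then the index of $x+\tau p$ is $\mathrm{nega}(Dx(p))$.*

*Proof.* Let $x\in K\cap B$ and $w=Dh(x)^T\lambda+v$ with $v\in\sigma(x)$. Condition 2.3(i) and compactness give $|\lambda|\le C|w|$. If $x'\in K\cap B$ and $h(x')=h(x)$, then

$$\langle w,x'-x\rangle\le\langle\lambda,Dh(x)(x'-x)\rangle\le C'|w|\,|x'-x|^2 .$$

Let $\Lambda\ge1$ be a Lipschitz constant of $f$ on $B$. It follows that, for some $\kappa>0$,

$$\langle p-p',x-x'\rangle\ge-\kappa|x-x'|^2\tag{4.2}$$

whenever $x\in\mathcal S(p,c)\cap B$, $x'\in\mathcal S(p',c)\cap B$ and $|p|,|p'|\le3\Lambda$. Take $\tau<1/(2\kappa)$, small compared with the radius of $B$.

Under Condition 2.3(i) the feasible sets vary continuously with $c$ near $\bar x$. So for $u$ near $\bar x$ and small $c$, every minimizer $x$ satisfies $|u-x|\le3\Lambda\tau$. It is interior to $B$ and lies in $\mathcal S((u-x)/\tau,c)$. By (4.2), $u=x+\tau p$ determines $x$, with Lipschitz constant $2$.

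This proves uniqueness, and hence continuity in $(u,c)$. It also gives $\nabla E_c(u)=(u-P_{\tau,c}(u))/\tau$ and (4.1). Finally, $(D^2E_c)^{-1}=Dx+\tau I$. By (4.2), the negative eigenvalues of the symmetric matrix $Dx$ are at most $-1/\kappa<-\tau$. □

**Proposition 4.2** *Assume Condition 2.3. There are integers $k\ge0$ and $\mu\ge1$ such that $C_*(f|M,\bar x)$ is $\mathbb Z^\mu$, concentrated in degree $k$. For almost every small $p$, the set $\mathcal S(p)$ has exactly $\mu$ points near $\bar x$. Each of them lies on a branch $x(\cdot)$ with $\mathrm{nega}(Dx(p))=k$.*

*Proof.* By (4.1) and Fact 2.6, $\nabla E$ is coherent at $\bar x$. Let $k$ and $\mu$ be the index and multiplicity of $E$. By Proposition 3.2 and Lemma 4.1, it remains to prove $C_*(E,\bar x)\cong C_*(f|M,\bar x)$.

Near $\bar x$, the set $M^-=\{x\in M:f(x)\le0\}$ lies in $E^-=\{E\le0\}$. The map $P=P_{\tau,0}$ sends $E^-$ to $M^-$. If $u\in E^-$ and $Pu\ne u$, then $f(Pu)<0$, and $E<0$ on the segment $(u,Pu]$. These segments give a homotopy from the identity to $P$ in $E^-$.

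For $x\in M$ and $0<\tau'\le\tau$ we have $|P_{\tau',0}(x)-x|\le2\Lambda\tau'$. So the maps $P_{\tau',0}$ are single-valued on one neighborhood of $\bar x$ in $M$, and they give a homotopy from the identity to $P$ in $M^-$. Each of them either fixes a point or strictly lowers $f$ there.

Both homotopies fix $\bar x$ and send no other point to $\bar x$. Hence the local homology groups agree. □

**Definition 4.3** We call $k$ the *stationary index* of $\bar x$ and $\mu$ its *multiplicity*. We say that $\mathcal S$ is *proto-differentiable* if $(\operatorname{gph}\mathcal S-(0,\bar x))/s$ converges in the Painlevé–Kuratowski sense as $s\downarrow0$.

If $K$, $f$ and $h$ are definable, then so is $\operatorname{gph}\mathcal S$, and $\mathcal S$ is proto-differentiable.

Let $C$ be a Jacobian or a limiting Jacobian of $\rho^+$. It is symmetric with eigenvalues in $[0,1]$ [19, Proposition 3.9]. Put $H=D^2f+\sum\lambda_iD^2h_i$, and let $C^\dagger$ be the pseudoinverse of $C$. Matsumoto's form $T_{11}(C)$ is the restriction of $H+C^\dagger-I$ to $\operatorname{range}C\cap\ker Dh$.

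**Proposition 4.4** *Assume the sign condition 2.2. Then the following hold.*

(i) *Condition 2.3 is satisfied.*

(ii) *$\mathrm{nega}(T_{11}(C))=k$ for every limiting Jacobian $C$ of $\rho^+$ at $\bar z$.*

(iii) *The local degree of $\psi$ at $(\bar z,\bar\lambda)$ is $\pm\mu$, and $\bar x$ is strongly stable if and only if $\mu=1$.*

(iv) *If $\rho^+$ is directionally differentiable at $\bar z$, then $\mathcal S$ is proto-differentiable.*

*Proof.* (i) By Fact 2.6, $\psi$ is discrete and linearly open near $(\bar z,\bar\lambda)$. The zeros $(z,\lambda)$ of $\psi$ with $z^+=\bar x$ form a convex set, so there is only one. If Condition 2.3(i) failed, this set would contain a ray. So that condition holds, and multipliers are locally bounded.

By compactness, when $x\in\mathcal S(p,c)$ and $(p,c,x)$ is near $(0,0,\bar x)$, every corresponding $(z,\lambda)$ is near $(\bar z,\bar\lambda)$. It is again unique by convexity. So $\mathcal S(\cdot,c)$ inherits local finiteness and the Aubin property from $\psi^{-1}$, uniformly for small $c$.

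(ii) By (4.1), the functions $E_c$ are admissible on a fixed ball about $\bar x$. Let $k_c$ be their indices. Take a box for $E$ in this ball. For small $c$ and almost every small $p$, join $E_c-\langle p,\cdot\rangle$ to $E$ by a fixed cutoff inside the box. This creates no critical points in the transition region. Lemma 2.12 then shows that $k_c=k$, and that $\mathcal S(p,c)$ has exactly $\mu$ points near $\bar x$.

Let $C=D\rho^+(z)$ with $z$ near $\bar z$. The Jacobian

$$A=D\psi(z,\bar\lambda)=\begin{pmatrix}HC+I-C&Dh^T\\ Dh\,C&0\end{pmatrix}$$

is nonsingular, so $\psi$ has a local inverse that is differentiable at $\psi(z,\bar\lambda)$. Solving $A(dz,d\lambda)=(dp,0)$ for $dx=C\,dz$ shows that $Dx$ equals $T_{11}(C)^{-1}$ on $\operatorname{range}C\cap\ker Dh$ and vanishes on the orthogonal complement. The matrix $Dx+\tau I$ is nonsingular, since $\nabla E_c$ is Lipschitz. So Lemma 4.1 gives $\mathrm{nega}(T_{11}(C))=k$.

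To pass to limits, let $C_1$, $T_1$ and $J$ be the restrictions to $\operatorname{range}C$ of $C$, of the form $H+C^\dagger-I$, and of $Dh$. Apart from eigenvalues $1$, the spectrum of $A$ is that of

$$\begin{pmatrix}T_1&J^T\\ J&0\end{pmatrix}\begin{pmatrix}C_1&0\\0&I\end{pmatrix}.$$

It is real, as observed in [19]. For nonsingular $A$, Sylvester's law gives $\mathrm{nega}(A)=\mathrm{nega}(T_{11}(C))+\ell$. The limits of the matrices $A$ are nonsingular, so this count is preserved.

(iii) By the first paragraph of the proof of (ii), almost every small $(p,c)$ has exactly $\mu$ preimages under $\psi$ near $(\bar z,\bar\lambda)$. So the degree is $\pm\mu$. If $\mu\ge2$, linear perturbations destroy uniqueness.

If $\mu=1$, then $\psi$ has a Lipschitz local inverse. A $C^2$-small change of $(f,h)$ changes $\psi$ by a map with small values and small Lipschitz constant. By the contraction principle, the new map has exactly one zero near $(\bar z,\bar\lambda)$, and this zero depends continuously on the change. The compactness argument in (i) shows that there is no other stationary solution near $\bar x$.

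(iv) The maps $\rho^+$ and $\psi$ are Lipschitz. So they have first order expansions at the reference point, with positively homogeneous derivatives $\rho'$ and $\psi'$. Linear openness and discreteness give $|\psi(z,\lambda)|\ge c\,|(z,\lambda)-(\bar z,\bar\lambda)|$ nearby, with $c>0$. Hence every limit point of the rescaled graphs of $\mathcal S$ lies in

$$\{(p,\rho'(dz)):\ \psi'(dz,d\lambda)=(p,0)\}.$$

Conversely, for a point of this cone we have $\psi(\bar z+s\,dz,\bar\lambda+s\,d\lambda)=(sp,0)+o(s)$. Linear openness removes the error by a correction of size $o(s)$. □

If $\bar x$ lies in the relative interior of $K$, then $M$ is a $C^2$ manifold near $\bar x$, and Condition 2.3 makes $\bar x$ a nondegenerate critical point of $f|M$. So only boundary points require a new theorem.

**Theorem 4.5** *Let $\bar x$ be a stationary solution on the relative boundary of $K$ that satisfies Condition 2.3. Let it have index $k$ and multiplicity $\mu$, and put $d=\dim K-\ell-1$. Then $0\le k\le d$, and $\mu=1$ if $k\in\{0,d\}$.*

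*Assume in addition that $\mathcal S$ is proto-differentiable or that $\min\{k,d-k\}\ne2$. Then there is a homeomorphism from a neighborhood of $\bar x$ in $M$ onto a neighborhood of $0$ in $\mathbb R^d\times[0,\infty)$, sending $\bar x$ to $0$, under which*

$$f=f(\bar x)+A_{k,\mu}(y)+t .$$

*In particular, this holds for all indices if the sign condition 2.2 is satisfied and $\rho^+$ is directionally differentiable at $\bar z$. Two germs covered by this normal form are equivalent if and only if they have the same $d$, $k$ and $\mu$.*

*Proof.* The hypotheses persist when we restrict the program to the affine hull of $K$. So assume that $K$ has interior points, and write $K=\{\gamma\le0\}$, where $\gamma+1$ is a gauge about an interior point. By Condition 2.3(i), $Dh(\bar x)$ is surjective, and there is $e\in\ker Dh(\bar x)$ with $\gamma'(\bar x;e)<0$.

Take $C^2$ coordinates $(y,t)\in\mathbb R^d\times\mathbb R$ on $\{h=0\}$, centered at $\bar x$, with $\partial_t=e$ at $\bar x$. In these coordinates $\gamma$ is Lipschitz and *weakly convex*, that is, convex after adding a multiple of the squared norm. It decreases in $t$ at a uniform rate. So locally

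$$M=\{t\ge\varphi(y)\},\qquad\varphi(0)=0,$$

with $\varphi$ Lipschitz. The function $\varphi$ is also weakly convex. Indeed, on the chord joining the boundary points over $y$ and $y'$ we have $\gamma\le Cs(1-s)|y-y'|^2$, and raising $t$ by a comparable amount restores feasibility.

*Case 1: $Df(\bar x)$ does not vanish on $\ker Dh(\bar x)$.* The normal $v=\bar z-\bar x$ is then nonzero, so $Df(\bar x)e=-\langle v,e\rangle>0$. After scaling $e$, we may take $t=f$. Extend the coordinates to a $C^2$ chart $\Phi=(y,f,h)$ of $\mathbb R^n$. If $d=0$, then $f=t$ on a half-line and the claim is clear. So let $d\ge1$.

The normal cone of $M$ at $x$ is $\sigma(x)+\operatorname{range}Dh(x)^T$ [28, Theorem 6.14]. Hence the points $(p,x)\in\operatorname{gph}\mathcal S$ near $(0,\bar x)$ are described by

$$\Phi(x)=(y,\varphi(y),0),\qquad p=D\Phi(x)^T(s\xi,\,1-s,\,\omega),\qquad\xi\in\partial\varphi(y),\tag{4.3}$$

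with $(y,\xi,s,\omega)$ near $(0,0,1,0)$.

Extend $\varphi$ to $\mathbb R^d$ so that $\varphi+\kappa|y|^2/2$ is convex. Let $g$ be its Moreau envelope with parameter $\tau<1/\kappa$. Then $g$ is $C^{1,1}$, $g(0)=0$ and $\nabla g(0)=0$. The map $u\mapsto(u-\tau\nabla g(u),\nabla g(u))$ parametrizes $\operatorname{gph}\partial\varphi$.

In (4.3), the quantities $y,\xi,s,\omega$ are $C^1$ functions of $(p,x)$. So $(u,s,\omega)\mapsto(p,x)$ is a bi-Lipschitz parametrization of $\operatorname{gph}\mathcal S$ near $(0,\bar x)$. By Condition 2.3(ii), the map $(u,s,\omega)\mapsto p$ is discrete and linearly open, hence coherent. It differs from

$$D\Phi(\bar x)^T(\nabla g(u),\,1-s,\,\omega)$$

by a map whose local Lipschitz constant at $(0,1,0)$ is zero. Therefore $\nabla g$ is coherent at $0$, and $g$ is admissible near $0$.

The $C^1$ map $(p,x)\mapsto(y+\tau\xi,\xi)$ sends $\operatorname{gph}\mathcal S$ locally onto $\operatorname{gph}\nabla g$. It has a Lipschitz right inverse through the reference point. So if $\mathcal S$ is proto-differentiable, the rescaled graphs of $\nabla g$ converge. Since $\nabla g$ is Lipschitz, (L) then holds.

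We next compare $g$ with $\varphi$. Let $u\ne0$ be small, and put $\eta=\nabla g(u)\ne0$. Then $\eta\in\partial\varphi(u-\tau\eta)$. For every $\xi\in\partial\varphi(u)$, weak convexity gives $\langle\xi-\eta,\tau\eta\rangle\ge-\kappa\tau^2|\eta|^2$. Hence

$$\langle\xi,\eta\rangle\ge(1-\kappa\tau)|\eta|^2>0 .$$

Both $\varphi$ and $g$ increase strictly along the flow of $\nabla g$. They are equivalent by Lemma 2.9.

In the coordinate $t'=t-\varphi(y)\ge0$ we have $f=\varphi(y)+t'$. Decreasing $t'$ to $0$ gives $C_*(f|M,\bar x)\cong C_*(\varphi,0)\cong C_*(g,0)$. So $g$ has index $k$ and multiplicity $\mu$. All the assertions now follow from Theorem 3.5.

*Case 2: $Df(\bar x)$ vanishes on $\ker Dh(\bar x)$.* We show that the germ is nondegenerate. (The resulting equality $\mu=1$ is related to the index theorem of [17].) Adding a linear combination of the $h_i$ to $f$, we may assume $Df(\bar x)=0$. Identify the coordinate space with $\ker Dh(\bar x)$.

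Let $Q(x)=\frac12\langle Hx,x\rangle$ be the quadratic part of $f$. Put $\varphi_0=\varphi'(0;\cdot)$. The tangent cone of $M$ is $T=\{t\ge\varphi_0(y)\}$. Let $L=T\cap(-T)$.

As $s\downarrow0$, the sets $(M-\bar x)/s$ converge to $T$. So $E(\bar x+su)/s^2$ converges to the Moreau envelope of $Q$ on $T$, whose gradient is therefore coherent everywhere. As in (4.1), the map

$$\mathcal S_T(p)=\{x\in T:p\in Hx+N_T(x)\}$$

has discrete values and has the Aubin property at every point of its graph. We regard it as a map within $\ker Dh(\bar x)$.

*The form $Q$ is nondegenerate on $L$.* Let $a\in L$ satisfy $Ha\perp L$, and take $v$ in the relative interior of $T^\circ$. Since $0\in\mathcal S_T(v)$, there are $x_s\in\mathcal S_T(v+sa)$ with $x_s\to0$ as $s\downarrow0$. The normal $n_s=v+sa-Hx_s$ lies in $T^\circ$ and tends to $v$. So it lies in the relative interior for small $s$. Then $\langle n_s,x_s\rangle=0$ forces $x_s\in L$. Hence $0=\langle n_s,a\rangle=s|a|^2$.

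Let $L'$ be the $H$-orthogonal complement of $L$. Then $T=L\oplus T'$, where $T'$ is a pointed convex cone with interior in $L'\neq\{0\}$. After a linear change of variables, $L\perp L'$ and $\mathcal S_T$ splits as a product.

*The form $Q$ is positive on $T'\setminus\{0\}$.* By the splitting, the Moreau envelope $E'$ of $Q$ on $T'$, with a small parameter $\tau$, has a coherent gradient on $L'$. On the polar of $T'$, which has interior points, $E'(u)=|u|^2/(2\tau)$. By Proposition 3.2, $E'$ has index $0$, so it is convex. By discreteness and homogeneity, $0$ is its only critical point. Thus $Q\ge E'>0$ on $T'\setminus\{0\}$.

Write $x=(x_-,x_+,x')$ according to the negative and positive eigenspaces of $Q|L$ and to $L'$. The flow of $V(x)=(-x_-,x_+,x')$ preserves $T$, and $\langle Hx,V(x)\rangle\ge c|x|^2$ on $T$ with $c>0$. The homeomorphism
$$\Theta(x)=x+(\varphi(y)-\varphi_0(y))\,e$$
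maps $T$ locally onto $M$, and $\Theta(x)=x+o(|x|)$. We claim that, along trajectories, the derivative of $\Theta$ is $V(x)+o(|x|)$ at almost every time.

Put $\Delta(x)=\varphi(y)-t$ and $\Delta_0(x)=\varphi_0(y)-t$. The sublinear function $\Delta_0$ is invariant under translations by $L$, and $V(x)-x\in L$. So the derivative of $\Delta_0$ along the flow is $\Delta_0(x)$.

Now let $x_j\to0$, $x_j/|x_j|\to\hat x$, $\zeta_j\in\partial\Delta(x_j)$ and $\zeta_j\to\zeta$. Then $\zeta\in\partial\Delta(0)$, so $\zeta\perp L$ and $\langle\zeta,\hat x\rangle\le\Delta_0(\hat x)$. Weak convexity gives $\langle\zeta_j,x_j\rangle\ge\Delta(x_j)-\kappa|x_j|^2$, and hence the reverse inequality. Thus the derivative of $\Delta$ along the flow is $\Delta_0(x)+o(|x|)$. Since $\varphi-\varphi_0=\Delta-\Delta_0$, the claim follows.

The derivative of $f\circ\Theta$ along the flow is therefore $\langle Hx,V(x)\rangle+o(|x|^2)>0$ on $T\setminus\{0\}$ near $0$. By Lemma 2.9, $f|M$ is equivalent to $Q|T$.

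The cone $T'$ is a cone over a closed disc. So a homeomorphism that maps rays to rays carries $Q|T'$ to the squared norm on a half-space of $L'$. Replacing the square of the nonnegative coordinate by a new coordinate $t$, we obtain $A_{k',1}(y)+t$ with $k'=\mathrm{nega}(Q|L)\le d$. The critical groups show that $k'=k$ and $\mu=1$.

Finally, the dimension and the critical groups are invariant under equivalence. This proves the last sentence of the theorem. □

The following examples are of the same kind as those in [15] and [17].

**Proposition 4.6** *Every germ $A_{k,\mu}(y)+t$ with $d\ge1$ occurs for a program that satisfies the sign condition, with $\ell=0$, $f$ quadratic and $K$ semialgebraic.*

*Proof.* If $k\in\{0,d\}$, put $\varphi=A_{k,1}$. Otherwise put $j=\mu+1$, write $y_1+iy_2=re^{i\theta}$, and obtain $\varphi$ from $A_{k,\mu}$ by replacing $r^j\cos j\theta$ with $r^2\cos j\theta$. A radial change of variable makes $\varphi$ equivalent to $A_{k,\mu}$. The function $\varphi$ is semialgebraic and $C^{1,1}$, and

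$$\det D^2(r^2\cos j\theta)=(4-2j^2)\cos^2j\theta-j^2\sin^2j\theta\le-j^2 .$$

So $\nabla\varphi$ is coherent.

For large $a$, the set $K=\{(y,t):t\ge\varphi(y)+a|y|^2\}$ is convex. Put $f=t-a|y|^2$. In the chart $(y,f)$, the feasible set is the epigraph of $\varphi$. The map $(y,s)\mapsto p$ of (4.3) is coherent, so Condition 2.3 holds at $0$. Since $\psi^{-1}(p)=\{x+p-\nabla f(x):x\in\mathcal S(p)\}$, Fact 2.6 gives the sign condition. □

## 5. Conclusions

For an arbitrary closed convex constraint, Kojima's sign condition yields a stationary index $k$ and a multiplicity $\mu$. The index agrees with Matsumoto's formula, and strong stability holds exactly when $\mu=1$.

If the projector is directionally differentiable at the stationary point, or if $\min\{k,d-k\}\neq2$, these integers and the dimension determine the objective near a boundary solution up to homeomorphism. Under either assumption, every failure of strong stability that the sign condition allows is topologically a monkey saddle. The case $\mu=1$ then gives a precise form of the remark in [19] on the stationary index. The same list classifies the critical points of real analytic functions with open gradient.

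One case remains open: $\min\{k,d-k\}=2$ with a solution map that is not proto-differentiable. There we determine the index, the multiplicity and the critical groups, but not the topological type.

## References

[1] A. Andreotti and T. Frankel: The Lefschetz theorem on hyperplane sections. *Annals of Mathematics*, **69** (1959), 713–717.

[2] W. Browder, J. Levine, and G. Livesay: Finding a boundary for an open manifold. *American Journal of Mathematics*, **87** (1965), 1017–1028.

[3] R. Daverman: *Decompositions of Manifolds* (Academic Press, 1986).

[4] A. Dontchev and R. Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM Journal on Optimization*, **6** (1996), 1087–1105.

[5] L. van den Dries and C. Miller: Geometric categories and o-minimal structures. *Duke Mathematical Journal*, **84** (1996), 497–540.

[6] M. Freedman and F. Quinn: *Topology of 4-Manifolds* (Princeton University Press, 1990).

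[7] D. Gromoll and W. Meyer: On differentiable functions with isolated critical points. *Topology*, **8** (1969), 361–369.

[8] S. Gu and C. Guilbault: Compactifications of manifolds with boundary. arXiv:1712.05995.

[9] A. Guerra and R. Tione: Constancy of the index for gradient mappings. arXiv:2506.03906.

[10] S. Hencl and P. Koskela: *Lectures on Mappings of Finite Distortion* (Springer, 2014).

[11] A. Ioffe and E. Schwartzman: Parametric Morse lemmas for $C^{1,1}$-functions. *Contemporary Mathematics*, **204** (1997), 139–147.

[12] H.Th. Jongen, P. Jonker, and F. Twilt: *Nonlinear Optimization in Finite Dimensions* (Kluwer, 2000).

[13] H. King: Topological type of isolated critical points. *Annals of Mathematics*, **107** (1978), 385–397.

[14] R. Kirby and L. Siebenmann: *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations* (Princeton University Press, 1977).

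[15] D. Klatte and B. Kummer: *Nonsmooth Equations in Optimization* (Kluwer, 2002).

[16] M. Kojima: Strongly stable stationary solutions in nonlinear programs. In S.M. Robinson (ed.): *Analysis and Computation of Fixed Points* (Academic Press, 1980), 93–138.

[17] J. Ma and D. Sun: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

[18] O. Martio and J. Väisälä: Elliptic equations and maps of bounded length distortion. *Mathematische Annalen*, **282** (1988), 423–443.

[19] T. Matsumoto: An algebraic criterion for strong stability of stationary solutions of nonlinear programs with a finite number of equality constraints and an abstract convex constraint. *Journal of the Operations Research Society of Japan*, **48** (2005), 269–283.

[20] D. McMillan: A criterion for cellularity in a manifold. *Annals of Mathematics*, **79** (1964), 327–337.

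[21] J. Milnor: *Lectures on the h-Cobordism Theorem* (Princeton University Press, 1965).

[22] J. Milnor: *Singular Points of Complex Hypersurfaces* (Princeton University Press, 1968).

[23] J. Morgan and G. Tian: *Ricci Flow and the Poincaré Conjecture* (American Mathematical Society, 2007).

[24] W. Ouyang and A. Milzarek: From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164.

[25] A. Prishlyak: Topological equivalence of smooth functions with isolated critical points on a closed surface. *Topology and its Applications*, **119** (2002), 257–267.

[26] D. Repovš: A criterion for cellularity in a topological 4-manifold. *Proceedings of the American Mathematical Society*, **100** (1987), 564–566.

[27] S. Rickman: *Quasiregular Mappings* (Springer, 1993).

[28] R. Rockafellar and R. Wets: *Variational Analysis* (Springer, 1998).

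[29] J. Väisälä: Discrete open mappings on manifolds. *Annales Academiae Scientiarum Fennicae, Series A I*, **392** (1966).

[30] F. Waldhausen: Heegaard-Zerlegungen der 3-Sphäre. *Topology*, **7** (1968), 195–203.
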